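# Safe and Probably Approximately Complete Planning with Unlearnable Action Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many successful trajectories an agent must observe before it can produce plans that are guaranteed to work, when preconditions and conditional effects are arbitrary unknown functions of known sets of variables. Existing guarantees rest on learning a model that reproduces the demonstrator's plans. This can take a number of trajectories exponential in the number of variables an action reads. We show that safe planning can be exponentially easier. If the observed problems mix over the state space, or if the trajectories are round trips, then only dependencies that lie on a cycle of the causal graph have a cost. For every causal structure we determine the required number of trajectories up to a polynomial. For an acyclic structure on $n$ Boolean variables, $O(n/\epsilon)$ trajectories with independent, identically distributed endpoints suffice to solve all but an $\epsilon$ fraction of problems. We also determine the price in plan length. With $m$ one-way trajectories the worst-case overhead is $2^{\Theta(n/\log m)}$, whereas round trips give plans of quadratic length.

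## 1 Introduction

A planner needs a model of the agent's actions, and such models are hard to write. When failures are unacceptable, the model cannot be acquired by experiment either. Stern and Juba (2017) therefore posed the *safe model-free planning* problem: from trajectories of successful plans alone, produce plans that cannot fail. They proved that in SAS⁺ domains polynomially many trajectories suffice to solve most problems from the same distribution.

Their proof shows that the learned model is *adequate*: the plan that the demonstrator would have used for a new problem is probably executable in it. Later work follows the same route, and meets strong barriers when actions become more expressive. With conditional effects, the number of trajectories is exponential in the size of the conditions (Mordoch et al., 2024). With numeric variables, even one linear inequality in two variables cannot be learned safely (Mordoch et al., 2023).

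The task, however, is to find *some* plan. Suppose that an action was seen to work in one context. Rather than predict where else it works, the agent can return to that context. In this work we determine when this is possible, with no restriction on the form of preconditions or effects. The planner knows only which variables each action may read and write.

The answer depends on the *feedback width* $k$, the largest number of variables that one action both reads and can influence, directly or indirectly. Suppose the variables have $d$ values, an action writes at most $w\le k$ of them, and there are $\sigma$ distinct read/write patterns. We obtain the following results.

- If the problem distribution has conductance $\phi$, then $O((\sigma d^{k+w}+\log(1/\delta))/(\phi\epsilon))$ trajectories suffice to solve a $1-\epsilon$ fraction of problems with probability $1-\delta$. Independent, identically distributed start and end states give $\phi=1/2$. We do not assume that actions are reversible.
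- For **every** causal structure, $(d^{k-3}/k^2-1)/(64\epsilon)$ trajectories are necessary, even for planners that are allowed to fail. Feedback width therefore characterizes polynomial sample complexity.
- In acyclic Boolean domains, $m$ one-way trajectories with independent endpoints yield plans that are longer than the demonstrator's by a worst-case factor $2^{\Theta(n/\log m)}$. If the trajectories are round trips of length at most $\ell$, no mixing is needed and plans of length $2\ell^2$ suffice.
- Under mixing, a safe learner for restricted actions can be extended to tolerate arbitrary additional preconditions on upstream variables, including numeric ones.

These results are consistent with the barriers above. The hard instances behind those barriers use variables that differ between problems but that no action changes, so their conductance is zero. The key difference here is that the agent also observes how to *control* the variables on which an action depends.

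## 2 Problem Definition

There are $n$ state variables $\mathcal X=\{x_1,\dots,x_n\}$, each with at most $d$ values. A state assigns a value to every variable, and a goal is a partial assignment. We write $s|Y$ for the restriction of $s$ to $Y$.

A *scope* is a pair $(R,W)$ with $\emptyset\ne W\subseteq R\subseteq\mathcal X$. A domain has finitely many actions. Each action $a$ has a scope $(R_a,W_a)$ and an arbitrary partial function $f_a$ from assignments to $R_a$ to assignments to $W_a$. The action is applicable in $s$ if $f_a(s|R_a)$ is defined, and it then overwrites $W_a$ with this value. This covers all deterministic preconditions and conditional effects.

A *signature* $\Sigma$ is a set of scopes. A domain has signature $\Sigma$ if the scope of each of its actions is in $\Sigma$. Any number of actions may share a scope.

A *trajectory* $T$ is the alternating sequence of states and actions in a successful execution. Its steps $\langle s,a,s'\rangle$ are its *triplets*, and its end states are $\mathrm{first}(T)$ and $\mathrm{last}(T)$.

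**Definition 1 (Safe planner).** A planner receives the variables, the scope of each action, a collection $\mathcal T$ of trajectories, an initial state $s_I$ and a goal $s_G$. It returns a plan or gives up. It is *safe* if every plan it returns is valid in every domain that has the given scopes and is consistent with $\mathcal T$.

The *causal graph* of $\Sigma$ has an edge $x\to y$ whenever $x\ne y$, $x\in R$ and $y\in W$ for some scope $(R,W)$. We call its strongly connected components *blocks* and list them in topological order as $B_1,\dots,B_b$. We write $s^j$ for $s|B_j$, and $s^{<j}$ for the restriction to the earlier blocks.

Since $W\subseteq R$, the set $W$ lies in a single block $B_j$, and $R\subseteq B_1\cup\dots\cup B_j$. We say that an action with this scope *acts on* block $j$.

**Definition 2 (Feedback width).** The *feedback set* of a scope $(R,W)$ with $W\subseteq B_j$ is $Q=R\cap B_j$. The *feedback width* $k$ of $\Sigma$ is the largest size of a feedback set. We also put
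$$N=\sum_{(R,W)\in\Sigma} d^{\,|Q|+|W|}\ \le\ |\Sigma|\,d^{\,k+w},\qquad w=\max_{(R,W)\in\Sigma}|W|\le k .$$

Our running example is the *cascade*. Its variables are Boolean and its scopes are $(\{x_1,\dots,x_i\},\{x_i\})$ for $1\le i\le n$. It describes every Boolean domain with an acyclic causal graph and a known topological order. It admits at least $2^{2^n}$ different domains, yet $k=1$ and $N=4n$. The *free cascade* is the domain with this signature that has one action $\mathit{flip}_i$ per variable, which is always applicable and negates $x_i$.

## 3 Conservative Planning

### 3.1 Compilation to Classical Planning

For each observed triplet $\langle u,a,u'\rangle$, create an SAS⁺ action labelled $a$, with precondition $u|R_a$ and effect $u'|W_a$. We call the result the *conservative model* $M(\mathcal T)$. The *conservative planner* runs a complete classical planner on $M(\mathcal T)$ and returns the sequence of labels.

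**Theorem 1.** *A plan is valid in every domain that has the given scopes and is consistent with $\mathcal T$ if and only if it is valid in $M(\mathcal T)$.*

**Proof.** The model $M(\mathcal T)$ restricts each $f_a$ to the arguments on which it was observed. It is itself a consistent domain with the given scopes, and every such domain extends it. ∎

Thus the conservative planner is safe, and no safe planner solves a problem that it does not.

The conservative model can be far from adequate. In the free cascade, let the start and goal be independent uniform states, and let the demonstrator flip the differing variables in the order $x_n,\dots,x_1$. Half of its plans begin with $\mathit{flip}_n$ in a uniformly random state. After $m$ trajectories, a new trajectory therefore fails to be executable in $M(\mathcal T)$ with probability at least $(1-m/2^n)/2$.

### 3.2 Steering to Observed Contexts

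The same model may nevertheless contain plans for almost all problems. The following recursion is familiar from planning with a known model (Williams and Nayak, 1997; Chen and Giménez, 2010).

**Lemma 1 (Steering).** *Let $M$ be a model in which each action changes one block and depends only on that block and earlier ones. Let $K_j$ be a nonempty set of assignments to $B_j$. Call $y\to y'$ a **move** of block $j$ if, for some $c\in K_1\times\dots\times K_{j-1}$, an action of $M$ acting on block $j$ takes $(c,y)$ to $(c,y')$.*

*Suppose that for every $j$, each member of $K_j$ can be reached from each other member by moves. Then $M$ has a plan between any two states of $K=K_1\times\dots\times K_b$.*

**Proof.** We show by induction on $j$ that the first $j$ blocks can be taken between any two members of $K_1\times\dots\times K_j$ without changing later blocks. The case $j=0$ is trivial.

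For the inductive step, choose a sequence of moves from the current value of block $j$ to its target. Before each move, use the induction hypothesis to set the earlier blocks to the context $c$ of that move. After the last move, use it again to set them to their targets. ∎

For example, in a cascade with three variables, suppose we observe only
$$000\to100\to101\to111\to110\to010\to000 .$$
To get from the unseen state $001$ to $000$, it is unsafe to flip $x_3$ immediately. The plan $001\to101\to111\to110\to010\to000$ first moves to the context in which $x_3$ was seen to turn off, and is safe. In general, one closed trajectory in a cascade that changes every variable gives safe plans between all $2^n$ states.

We will need two more notions. The *key* of a triplet $\langle s,a,s'\rangle$ is
$$\big((R_a,W_a),\ s|Q_a,\ s'|W_a\big),$$
where $Q_a$ is the feedback set of the scope of $a$. A key forgets the values of the earlier blocks, and there are at most $N$ keys. The keys of a trajectory are those of its triplets.

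For a set $S$ of trajectories, the *block graph* $\Gamma_j(S)$ has the assignments to $B_j$ as vertices. Each triplet $\langle u,a,u'\rangle$ of $S$ that acts on block $j$ *witnesses* an edge from every $y$ with $y|Q_a=u|Q_a$ to the result of overwriting $y$ with $u'|W_a$. If $S\subseteq\mathcal T$, this edge can be executed in $M(\mathcal T)$ whenever the earlier blocks equal $u^{<j}$.

## 4 Learning to Plan Safely

We use the statistical task of Stern and Juba (2017). Throughout, $0<\epsilon,\delta<1$.

**Definition 3 (Approximate completeness).** Let $D$ be an unknown distribution over triples $\langle s_I,s_G,T\rangle$, where $T$ leads from $s_I$ to a state satisfying $s_G$ in a fixed unknown domain. A planner is *$(\epsilon,\delta)$-complete with $m$ trajectories* if the following holds with probability at least $1-\delta$ over $m$ independent draws from $D$: given the problem $(s_I,s_G)$ of a fresh draw, it returns a valid plan with probability at least $1-\epsilon$.

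We also write $D$ for the distribution of $T$, and $\Omega$ for its support. Let $\mu$ be the average of the distributions of $\mathrm{first}(T)$ and $\mathrm{last}(T)$.

**Definition 4 (Mixing).** For $0<\phi\le1$, the distribution $D$ is *$\phi$-mixing*, or has conductance at least $\phi$, if every set $U$ of states satisfies
$$\Pr[\mathrm{first}(T)\in U,\ \mathrm{last}(T)\notin U]\ \ge\ \phi\,\min\{\mu(U),1-\mu(U)\}.$$

### Remarks on the task formulation

Mixing concerns only the endpoints. The route between them may be arbitrarily long and adversarially chosen. We say that $D$ has *independent endpoints* if its two endpoints are independent and have the same, arbitrary, distribution. Such a $D$ is $1/2$-mixing. Local tasks can also mix. If each task changes one random variable of a uniformly random Boolean state, the edge expansion of the hypercube gives $\phi=1/n$. Theorem 5 shows that the assumption cannot simply be dropped.

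Some knowledge of the scopes is also necessary. Suppose the planner knew only that the causal graph is acyclic, and let $s$ be an unobserved state of the free cascade. For any $i$, disabling $\mathit{flip}_i$ in $s$ alone gives a consistent domain with an acyclic causal graph. No first action from $s$ would be safe.

### Analysis of learning

**Theorem 2.** *Let $D$ be $\phi$-mixing and let*
$$m\ \ge\ \frac{11}{\phi\epsilon}\Big(N+\ln\frac1\delta\Big).$$
*With probability at least $1-\delta$ there is a set $V$ of states with $\mu(V)\ge1-\epsilon/2$ such that $M(\mathcal T)$ has a plan between any two states of $V$. In particular, the conservative planner is $(\epsilon,\delta)$-complete.*

**Proof Outline.** Observing every common key is not enough, since a key may have been observed only in contexts that the agent cannot safely reach or return from. Discarding the trajectories that contain such contexts can make further keys unusable, and so on. We must show that this chain reaction stops early. Lemma 2 shows that removing a small set of trajectories leaves a large strongly connected set of endpoints. Lemma 3 shows that the total mass removed for lack of a witness is small, however the removals interact. Lemma 1 then supplies the plans.

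For $E\subseteq\Omega$, let $H_E$ be the directed graph on states with an arc $\mathrm{first}(T)\to\mathrm{last}(T)$ for every $T\in\Omega\setminus E$. For later use, both lemmas allow countably many states.

**Lemma 2.** *If $D$ is $\phi$-mixing and $\eta=D(E)/\phi<1/2$, then $H_E$ has a strongly connected component of $\mu$-measure at least $1-2\eta$.*

**Proof.** Order the components linearly so that no arc goes backwards. A *tail* is a union of components that is closed upwards in this order. No arc leaves a tail $U$, so every trajectory from $U$ to its complement is in $E$. By mixing, each tail is either *light*, with measure at most $\eta$, or *heavy*, with measure at least $1-\eta$.

The tails are nested and the state space is countable. Hence the union $U^-$ of the light tails is light, and the intersection $U^+$ of the heavy tails is heavy. The set $U^+\setminus U^-$ is a union of components and has measure at least $1-2\eta$.

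Suppose it contained two components $C<C'$. The tail starting at $C'$ is not light, since it contains $C'$. It is not heavy, since it omits $C$. This is a contradiction. ∎

**Lemma 3 (Pruning).** *Let each $T\in\Omega$ have a set of keys from $\{1,\dots,N\}$. Let $L$ be a map on subsets of $\Omega$ such that $L(E)\cap E=\emptyset$, and $L(E')\subseteq L(E)$ whenever $E\subseteq E'$. With probability at least $1-\delta$ over $m$ independent samples from $D$, there is a set $E$ such that*

1. *$D(E)\le e\,(N+\ln(1/\delta))/m$, and*
2. *every key of a member of $L(E)$ is also a key of a sample that lies in $L(E)$.*

**Proof.** We construct $E$ by a process that is used only in the analysis. Initially $E=\emptyset$ and all keys are unmarked. At any time, call the members of $L(E)$ *live*. While some unmarked key belongs to no live sample, mark the least such key and add to $E$ all live trajectories that have it.

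The live set only shrinks, so no live trajectory has a marked key. This gives (2) when the process stops. Note also that no sample is ever added to $E$, and that no trajectory is added twice.

For (1), we bound the $q$-th moment of $D(E)$. Fix $T_1,\dots,T_{m+q}\in\Omega$. Call a set $J$ of $q$ indices *bad* if the process, run with the other $m$ trajectories as its sample, puts $T_i$ in $E$ for every $i\in J$. For a bad $J$, let $c_\kappa$ count the indices $i\in J$ for which $T_i$ is added when key $\kappa$ is marked. Put $c_\kappa=0$ if $\kappa$ is never marked. Then $\sum_\kappa c_\kappa=q$.

We claim that the vector $c$ determines $J$. At any stage of the run, let $n_\kappa$ count the indices $i\le m+q$ for which $T_i$ is live and has key $\kappa$. If $\kappa$ is unmarked, the trajectories counted by $c_\kappa$ are live now, since they are still live when $\kappa$ is marked. So $n_\kappa>c_\kappa$ if some live sample has key $\kappa$. For the key about to be marked, $n_\kappa=c_\kappa$.

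The run therefore follows this rule: mark the least unmarked key with $n_\kappa\le c_\kappa$, and stop if there is none. The rule does not refer to $J$. Hence $c$ determines the final set $E$, and with it $J=\{i:T_i\in E\}$. This proves the claim, so there are at most $\binom{N+q-1}{q}$ bad sets.

Now draw $T_1,\dots,T_{m+q}$ independently from $D$. Each fixed $J$ is bad with probability $\mathbb E[D(E)^q]$. Therefore
$$\mathbb E[D(E)^q]\ \le\ \binom{N+q-1}{q}\Big/\binom{m+q}{q}\ \le\ \Big(\frac{N+q-1}{m}\Big)^q .$$
Take $q=\lceil\ln(1/\delta)\rceil$. By Markov's inequality, $D(E)$ exceeds $e(N+q-1)/m$ with probability at most $e^{-q}\le\delta$. ∎

**Proof of Theorem 2.** Let $V(E)$ be the strongly connected component of $H_E$ of measure greater than $1/2$, or the empty set if there is none. Let $L(E)$ consist of the trajectories in $\Omega\setminus E$ with both ends in $V(E)$. Deleting arcs only splits components, so $L$ satisfies the hypotheses of Lemma 3.

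With probability at least $1-\delta$, that lemma gives a set $E$ with $D(E)\le\phi\epsilon/4$. By Lemma 2, the set $V=V(E)$ has measure at least $1-\epsilon/2$. Let $S^*$ be the set of live samples.

Let $U$ consist of $V$ and all states on live trajectories. A path of $H_E$ between two states of $V$ stays in $V$, so its arcs come from live trajectories. Moreover, every live trajectory starts and ends in $V$. The triplets of the live trajectories therefore form a strongly connected graph on $U$.

Put $K^*_j=\{u^j:u\in U\}$. Consider a triplet $\langle s,a,s'\rangle$ of a live trajectory that acts on block $j$. By Lemma 3(2), some triplet $\langle u,a',u'\rangle$ of $S^*$ has the same key. Thus $s^j\to s'^j$ is an edge of $\Gamma_j(S^*)$. Since $u\in U$, it is also a move in the sense of Lemma 1, with context $u^{<j}$.

Projecting paths in $U$ to block $j$ shows that these moves connect $K^*_j$ strongly. By Lemma 1, $M(\mathcal T)$ has a plan between any two states of $K^*=\prod_jK^*_j$, and this set contains $V$. Finally, a fresh trajectory has an end outside $V$ with probability at most $2(1-\mu(V))\le\epsilon$. ∎

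The plans can be found without searching the full state space.

**Corollary 1 (Efficiency).** *The guarantee of Theorem 2 is achieved by a safe planner that runs in time polynomial in its input size and $\max_j d^{|B_j|}$, and outputs its plan as a hierarchy of macros. For acyclic causal graphs, the time is polynomial in the input size and $d$.*

**Proof.** Start with $S=\mathcal T$. Let $K_j$ be the strongly connected component of $s_I^j$ in $\Gamma_j(S)$, and delete from $S$ each trajectory that visits a state outside $K=\prod_jK_j$. Repeat until nothing changes. Every edge of $\Gamma_j(S)$ is now a move, so Lemma 1 applies to $K$.

Test block by block whether $K$ contains a goal state $g$. If it does, output the recursion of Lemma 1. This needs one macro for each $j$ and each pair of states among $s_I$, $g$ and the states of $S$. Each macro follows a simple path in one block graph.

For completeness, suppose $s_I\in V$. As long as $S\supseteq S^*$, we have $K\supseteq K^*$, so no member of $S^*$ is deleted. The final set $K$ therefore contains $V$. ∎

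### 4.1 Round Trips

Many agents work from a base to which they return. In the *round-trip* version of Definition 3, every trajectory begins and ends in a fixed state $h$, and visits $s_I$ and a state satisfying $s_G$ on the way. The distribution is otherwise arbitrary. For example, the demonstrator may start at $h$, achieve a partial goal, and restore $h$.

**Theorem 3.** *Suppose the trajectories are round trips with at most $\ell$ actions, and $m\ge e(N+\ln(1/\delta))/\epsilon$. Then there is a safe, $(\epsilon,\delta)$-complete planner whose plans have at most $2\ell^2$ actions. It only computes shortest paths in the block graphs.*

**Proof.** Consider an edge of $\Gamma_j(\mathcal T)$ and a sample containing a triplet that witnesses it. From this sample, keep the action of that triplet and all actions on blocks before $j$. This gives a macro with at most $\ell$ actions. If the earlier blocks start at $h^{<j}$, they evolve exactly as in the sample. The macro therefore executes the edge, returns the earlier blocks to $h^{<j}$, and leaves the later blocks unchanged.

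The plan has two phases. For $j=1,\dots,b$, follow a shortest path from $s_I^j$ to $h^j$. Then, for $j=b,\dots,1$, follow a shortest path from $h^j$ to a value consistent with $s_G$. Whenever block $j$ is being moved, the earlier blocks are at $h^{<j}$, so the macros apply. Give up if a path does not exist or the paths have more than $2\ell$ edges in total.

Apply Lemma 3 with $L(E)=\Omega\setminus E$. With probability at least $1-\delta$, all keys of a fresh trajectory $T$ have been observed, except with probability $\epsilon$. In that case, the projections of the part of $T$ after $s_I$ give paths for the first phase. The projections of the part before the goal state give paths for the second. Each phase then needs at most $\ell$ edges. ∎

### 4.2 The Cost of Feedback

We next show that the exponential dependence on $k$ is necessary for every signature, whatever the cycles of its causal graph look like.

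**Theorem 4.** *Let $\Sigma$ be any signature of feedback width $k\ge4$ over variables with $d\ge2$ values each. Let $\epsilon\le1/16$ and $\delta<1/3$. Suppose a planner, safe or not, is $(\epsilon,\delta)$-complete with $m$ trajectories for all domains with signature $\Sigma$ and all distributions with independent endpoints. Then*
$$m\ \ge\ \frac1{64\epsilon}\Big(\frac{d^{k-3}}{k^2}-1\Big).$$
*The same bound holds for round trips.*

**Proof.** We construct many states such that travel from one to another requires a secret action specific to the starting state.

*The states.* Take a scope $(R,W)$ whose feedback set $Q$ has size $k$, and a variable $v\in W$. Since $Q$ lies in the block of $v$, the causal graph contains a tree directed away from $v$ that contains $Q$ and has all its leaves in $Q$. Take the values to be $0,\dots,d-1$. Variables outside the tree will always be $0$.

If $Q$ has a vertex of depth at least two, let $z$ be such a vertex of least depth. Otherwise, let $z$ be any leaf. The tree path $P$ from $v$ to $z$ contains at most three members of $Q$.

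For an assignment $y$ to $Q$, let $\bar y$ be the state that extends $y$ by giving each other tree vertex the value of its nearest ancestor in $Q$. For a state $s$, let $\mathrm{alt}_u(s)$ count the edges on the tree path from $v$ to $u$ whose ends have different values. Put
$$\Phi(s)=\sum_{u\in Q}\mathrm{alt}_u(s).$$
Deleting entries from a sequence cannot increase its number of changes. Hence
$$s|Q=y\quad\Longrightarrow\quad \Phi(s)\ge\Phi(\bar y).\tag{1}$$

We also have $0\le\Phi(\bar y)\le(k-1)^2$. So there is a set $Y$ of at least $d^{k-3}/k^2$ assignments that are zero on $P\cap Q$ and share the same value of $\Phi(\bar y)$. For $y\in Y$, the state $\bar y$ is zero on all of $P$.

*The domain.* For a secret function $\theta:Y\to\{1,2,3,4\}$, use these actions.

- For each tree vertex $u\ne v$, the action $\mathit{copy}_u$ is always applicable and gives $u$ the value of its parent. Its scope is one that gives rise to this causal edge.
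- For each value $c$, the action $\mathit{set}_c$ sets $v$ to $c$. It is applicable when $v$ or $z$ is nonzero.
- For $\beta\in\{1,2,3,4\}$, the action $\mathit{open}_\beta$ sets $v$ to $1$. It is applicable when $s|Q\in Y$ and $\theta(s|Q)=\beta$.

The last two kinds have scope $(R,W)$.

*Every plan needs the secret.* Let $y,y'\in Y$ be distinct. We claim that in every plan from $\bar y$ to $\bar y'$, the first action that is not a copy exists and is $\mathit{open}_{\theta(y)}$.

A copy that changes $u$ removes the disagreement between $u$ and its parent. On any path through $u$, it creates at most one new disagreement. Thus copies never increase $\Phi$, and a copy that changes a member of $Q$ strictly decreases it. By (1), copies cannot lead from $\bar y$ to a state whose restriction to $Q$ is another member of $Y$. They also keep $P$ at zero, so no $\mathit{set}$ action becomes applicable. The claim follows.

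*The secret suffices.* From $\bar y$, apply $\mathit{open}_{\theta(y)}$, so that $v=1$. Process the tree vertices outside $P$ in order of decreasing depth. To give a vertex $u$ its value $c$ in $\bar y'$:

1. Copy along $P$, so that $z=1$.
2. Apply $\mathit{set}_c$, and copy $c$ to the child of $v$ on the path to $u$.
3. Apply $\mathit{set}_1$.
4. Continue copying $c$ down to $u$.

The child in step 2 is not $z$, because $z$ either has depth at least two or is a leaf different from $u$. So $z$ is still $1$, and step 3 is applicable. These steps end with $v=1$ and change only $P$, $u$ and ancestors of $u$. They therefore do not disturb the vertices already processed.

Finally, apply $\mathit{set}_0$ and copy along $P$. This reaches $\bar y'$ by a trajectory that depends on $\theta$ only through $\theta(y)$.

*The distribution.* Write $Y=\{y_0,\dots,y_r\}$. We may assume $r\ge1$, since otherwise there is nothing to prove. Draw the start and goal independently, giving probability $1-8\epsilon$ to $\bar y_0$ and $8\epsilon/r$ to each other $\bar y_i$. The demonstrator uses the trajectories above. For round trips, take $h=\bar y_0$ and add the legs from and to $h$. In both versions, a sample reveals $\theta$ at most at $y_0$ and at its own start and goal.

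Choose $\theta$ uniformly and suppose $m\le r/(64\epsilon)$. With probability $8\epsilon(1-8\epsilon)\ge4\epsilon$, the test problem goes from some $\bar y_i$ with $i\ge1$ to $\bar y_0$. Condition on this event. The state $\bar y_i$ is the start or goal of some sample with probability at most $16\epsilon m/r\le1/4$. Otherwise, the planner guesses $\theta(y_i)$ with probability at most $1/4$.

Its conditional success probability thus has mean at most $1/2$ over $\theta$ and the sample. By Markov's inequality, it is below $3/4$ with probability at least $1/3$. So for some fixed $\theta$, with probability at least $1/3$, the planner fails on more than an $\epsilon$ fraction of problems. ∎

Theorems 2–4 together give the characterization.

**Corollary 2.** *Consider any family of signatures over $n$ variables with $d\ge2$ values each, where $d$ and $|\Sigma|$ are polynomial in $n$. With independent endpoints, or with round trips, polynomially many trajectories suffice for safe, approximately complete planning if and only if $d^k$ is polynomially bounded in $n$. The condition is the same if safety is not required. For Boolean variables it is $k=O(\log n)$.*

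### 4.3 Slowly Mixing Problems

For the cascade and constant $\delta$, Theorem 2 gives $O(n/(\phi\epsilon))$ trajectories. This is optimal in all three parameters.

**Theorem 5.** *Let $n=2\nu+1$, $\epsilon\le1/4$, $\delta<1/2$ and $2^{-\nu}\le\phi\le1/4$. There is a $\phi$-mixing distribution in the free cascade for which every safe, $(\epsilon,\delta)$-complete planner needs more than $\nu/(48\phi\epsilon)$ trajectories.*

**Proof.** Call the first $\nu$ variables *locks* and the next $\nu$ *data*. Under $\mu$, all locks are $0$ with probability $1-4\epsilon$, and otherwise one uniformly chosen lock is $1$. The data and $x_n$ are independent and uniform.

Draw the start from $\mu$. With probability $2\phi$, the task is *long*: the goal is an independent draw from $\mu$. The demonstrator then clears any set lock, adjusts the data and $x_n$, and sets the goal's lock if it has one. Otherwise the task is *short*, and consists of flipping $x_n$. Both endpoints have distribution $\mu$, and the long tasks make $D$ $\phi$-mixing.

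For a lock $i$ and a data value $y$, call $(i,y)$ *covered* if the sample contains a long task that starts with lock $i$ set, or a short task with lock $i$ set and data $y$. Consider a start state with an uncovered pair. In $M(\mathcal T)$, lock $i$ can never be cleared. The data can then never change, and $x_n$ can never be flipped. By Theorem 1, no safe planner solves the short task.

Each pair is covered with probability at most $m(4\epsilon/\nu)(2\phi+2^{-\nu})$. If $m\le\nu/(48\phi\epsilon)$, this is at most $1/4$. With probability at least $1/2$, fewer than half of the pairs are then covered, and the failure probability exceeds $4\epsilon(1-2\phi)/2\ge\epsilon$. ∎

### 4.4 Plan Length

The recursion in Lemma 1 can produce long plans. Theorem 3 avoids this for round trips. For one-way trajectories it cannot be avoided, and more data shortens the plans at a rate that we can determine.

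**Theorem 6.** *Consider the cascade signature and distributions with independent endpoints.*

1. *Suppose trajectories have at most $\ell$ actions. Let $1\le t\le n$ and $g=\lceil n/t\rceil$. With $m\ge44(g4^t+\ln(1/\delta))/\epsilon$ trajectories, there is a safe, $(\epsilon,\delta)$-complete planner whose plans have at most $3^g\ell$ actions.*
2. *In the free cascade, let the endpoints be uniform and let the demonstrator use shortest plans. Suppose $m\ge1$ and $t=\lceil8\ln(100nm^2)\rceil\le n$. With probability at least $0.98$ over the sample and the test problem, every safe plan has more than $2^{\lfloor n/t\rfloor-1}$ actions.*

For constant $\epsilon,\delta\le1/4$ and $n^2\le m\le2^{o(n/\log n)}$, the optimal worst-case ratio of plan length to $\ell$ is therefore $2^{\Theta(n/\log m)}$.

**Proof of (1).** Split the variables into $g$ consecutive groups of size at most $t$. In this proof, $s^j$ denotes the restriction to group $j$. Give a trajectory $T$ the keys $(j,\mathrm{first}(T)^j,\mathrm{last}(T)^j)$ for $1\le j\le g$. There are at most $g4^t$ such keys.

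Let $V(E)$ be the set of states $s$ in the support of $\mu$ with
$$D(E\mid\mathrm{first}(T)=s)\le\tfrac14\quad\text{and}\quad D(E\mid\mathrm{last}(T)=s)\le\tfrac14 .$$
Let $L(E)$ consist of the trajectories outside $E$ with both ends in $V(E)$. With probability at least $1-\delta$, Lemma 3 gives a set $E$ with $D(E)\le\epsilon/16$. By Markov's inequality, $V=V(E)$ has measure at least $1-8D(E)\ge1-\epsilon/2$.

Fix $s,s'\in V$ and draw $z$ from $\mu$. Since the endpoints are independent, the probability that $\Omega\setminus E$ has no trajectory from $s$ to $z$ is at most $1/4$. The same holds from $z$ to $s'$. Also, $z\notin V$ with probability less than $1/2$. So for some $z$ there are live trajectories from $s$ to $z$ and from $z$ to $s'$. By Lemma 3(2), for each $j$ there are live *samples* $T,T'$ with
$$\mathrm{first}(T)^j=s^j,\qquad \mathrm{last}(T)^j=\mathrm{first}(T')^j,\qquad \mathrm{last}(T')^j=s'^j .$$

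We show by induction on $j$ that, for all $s,s'\in V$, the first $j$ groups can be taken from $s$ to $s'$ by at most $(3^j-1)\ell$ actions on those groups. The case $j=0$ is trivial. For the inductive step:

1. Move the first $j-1$ groups from $s$ to $\mathrm{first}(T)$, and replay the actions of $T$ on the first $j$ groups.
2. Move the first $j-1$ groups from $\mathrm{last}(T)$ to $\mathrm{first}(T')$, and replay $T'$ in the same way.
3. Move the first $j-1$ groups from $\mathrm{last}(T')$ to $s'$.

All these endpoints are in $V$, so the total length is at most $3(3^{j-1}-1)\ell+2\ell=(3^j-1)\ell$. A fresh trajectory has both ends in $V$ with probability at least $1-\epsilon$. A search of $M(\mathcal T)$ to depth $3^g\ell$ therefore suffices.

**Proof of (2).** Form $g=\lfloor n/t\rfloor$ consecutive groups of $t$ variables. Each sample $T_p$ flips exactly the variables on which its endpoints differ. Consider two events.

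- **(A)** For all $p\ne q$, each group contains a variable that has one constant value along $T_p$ and the opposite constant value along $T_q$.
- **(B)** For each $p$, group $g$ contains a variable that the test problem must change and that $T_p$ does not flip.

A given variable qualifies for (A) with probability $1/8$ and for (B) with probability $1/4$, independently across variables. Thus one of the events fails with probability at most $(nm^2/2+m)e^{-t/8}<0.02$. Assume both hold.

Call a state *$j$-close* to $T_p$ if it agrees with some state of $T_p$ on the first $j$ groups. We claim that, for $p\ne q$, any plan of $M(\mathcal T)$ from a state $j$-close to $T_p$ to a state $j$-close to $T_q$ has at least $2^j-1$ actions.

This is trivial for $j=0$. For $j\ge1$, the plan must flip the variable of group $j$ given by (A). That step uses a triplet of some sample $T_r$, and $r\notin\{p,q\}$ because $T_r$ flips the variable. The precondition of the step fixes all earlier variables. Hence the states just before and after it are $(j-1)$-close to $T_r$. Applying the induction hypothesis on both sides gives at least $2(2^{j-1}-1)+1$ actions, as claimed.

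By (B), a safe plan for the test problem flips a variable of group $g$, using a triplet of some $T_p$. By (B) again, it also flips a variable of that group that $T_p$ does not flip, using a triplet of a different sample. The claim places at least $2^{g-1}-1$ actions between these two steps. ∎

### 4.5 Large Blocks and Numeric Variables

When feedback is wide, Theorem 4 says that the actions must be restricted in some other way. We show that this restriction need not apply to their preconditions on upstream variables.

Let the variables, now with finite or countable ranges, be divided into known ordered *layers*. In a *base domain*, each action in a finite set $A$ reads and writes only its own known layer. The true domain adds to each action an arbitrary unknown precondition on the earlier layers, which we call its *guard*.

Suppose we have a learner for a class of base domains with two properties:

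- It always outputs a model whose transitions are transitions of the base domain, and in which each action reads and writes only its own layer.
- Given $m_0(\epsilon,\delta)$ trajectories from any distribution, with probability at least $1-\delta$ its model executes a fresh trajectory with probability at least $1-\epsilon$.

**Theorem 7.** *For domains obtained from this class by adding arbitrary guards, there is a safe planner that is $(\epsilon,\delta)$-complete on every $\phi$-mixing distribution with*
$$m_0\Big(\frac{\phi\epsilon}{8},\frac\delta2\Big)+\Big\lceil\frac{22}{\phi\epsilon}\Big(|A|+\ln\frac2\delta\Big)\Big\rceil$$
*trajectories. Here safety refers to the consistent domains of this form.*

**Proof.** Guards only remove transitions, so every observed trajectory is valid in the base domain. Run the given learner on the first $m_0(\phi\epsilon/8,\delta/2)$ samples to obtain a model $\hat M$. Define $M$ to allow an action $a$ when $\hat M$ allows it and the earlier layers agree with a state in which $a$ was observed. Every transition of $M$ is a true transition, so planning in $M$ is safe.

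Let $E_0$ be the set of trajectories that $\hat M$ does not execute. With probability at least $1-\delta/2$, we have $D(E_0)\le\phi\epsilon/8$.

Now let the keys of a trajectory be the actions it uses. Apply Lemma 3 to the remaining samples and the map $E\mapsto L(E\cup E_0)$, where $L$ is as in the proof of Theorem 2. With probability at least $1-\delta/2$, it gives a set $E$ with $D(E)\le\phi\epsilon/8$. By Lemma 2, $V=V(E\cup E_0)$ has measure at least $1-\epsilon/2$.

Define $U$ and $K^*_j$ as in the proof of Theorem 2, with layers in place of blocks. Each triplet $\langle s,a,s'\rangle$ of a live trajectory is a transition of $\hat M$. Moreover, $a$ occurs in a live sample, at some state $u\in U$. If $a$ belongs to layer $j$, then $M$ takes $(u^{<j},s^j)$ to $(u^{<j},s'^j)$, so $s^j\to s'^j$ is a move. As before, these moves connect $K^*_j$ strongly. Lemma 1 gives plans between all states of $V$, which proves completeness. ∎

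For SAS⁺ base domains, the learner of Stern and Juba (2017), restricted to each action's layer, has $m_0=O\big(\frac{|A|\log d}{\epsilon}(n+\log\frac{|A|}{\delta})\big)$. So arbitrary guards leave the sample complexity polynomial, even when the layers are large.

For a numeric example, let each base action add a constant vector to the integer variables of its layer. One observation determines such an action, so Lemma 3 gives $m_0=O((|A|+\log(1/\delta))/\epsilon)$. Then $O((|A|+\log(1/\delta))/(\phi\epsilon))$ trajectories suffice, although the guards may be arbitrary systems of linear or nonlinear inequalities.

## 5 Related Work

Our results connect safe model learning, the structural study of planning, and learning from solved problems.

**Safe model learning.** The analysis of Stern and Juba (2017) has been extended to lifted domains (Juba et al., 2021), stochastic effects (Juba and Stern, 2022) and partial observability (Le et al., 2024). The closest result is that of Mordoch et al. (2024). For non-disjunctive conditions of fixed size $c$, they prove matching bounds of order $|A|n^{c+1}/\epsilon$. Their bounds concern arbitrary distributions and do not assume known scopes. We assume known scopes and either mixing or round trips, and in return place no restriction on the conditions.

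**Causal graphs.** Williams and Nayak (1997) achieve upstream preconditions recursively in acyclic, reversible systems. Jonsson (2009) represents exponentially long plans compactly by macros. Chen and Giménez (2010) classify the complexity of reversible planning by the sizes of strongly connected components. Lemma 1 and the macros of Corollary 1 use these ideas. Those works are given the model, whereas we must show that a usable reversible part of it emerges from random trajectories. The statistical parameter is also different, since a very large component can have small feedback width.

**Learning from solved problems.** Korf (1985) introduced macro tables, and Tadepalli and Natarajan (1996) gave PAC bounds for learning them from solutions. There the operators are available to the learner, and the teacher follows a macro table. Trajectory stitching is used in offline reinforcement learning (Char et al., 2022), with a learned dynamics model and without a guarantee against failure. For factored MDPs with known structure, the bounds of Kearns and Koller (1999) scale with the size of the transition tables, which is exponential in the total number of parents.

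**Proof techniques.** Lemma 2 is a simple form of the robustness of expanders under edge deletion; compare expander pruning (Saranurak and Wang, 2019). Bounding errors through exchangeability follows Haussler et al. (1994) and Campi and Garatti (2008). PAC bounds without a logarithmic factor are known for intersection-closed classes (Darnstädt, 2015). The additional difficulty in Lemma 3 is that the usefulness of one sample depends on all the others.

## 6 Conclusions

We studied safe planning when preconditions and effects are arbitrary functions of known variables. With mixing problems or round trips, the agent does not have to learn how an action depends on upstream variables. It can learn to restore a context in which the action has already worked. The required number of trajectories is then exponential in the feedback width alone, and this dependence is necessary for every causal structure. In acyclic Boolean domains, linearly many trajectories can replace the exponentially many needed for an adequate model. One-way trajectories can force long plans, while round trips reduce the length to quadratic.

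Several questions remain. For actions that write many variables, our bounds leave a gap between the exponents $k$ and $k+w$. We have determined the tradeoff between trajectories and plan length only for the cascade. It would also be interesting to know whether a similar characterization holds for stochastic actions, where an observed context cannot be restored by simply replaying a trajectory.
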